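# On the Identification of Causal Effects from a Given Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The completeness theorems for the causal calculus say that, when the calculus fails to compute an effect, *some* observed distribution leaves that effect undetermined. They do not say whether the distribution in the investigator's hands does so. We give a necessary and sufficient condition for a causal prediction to be determined by a diagram together with one given distribution. The condition covers every recursive diagram, discrete and continuous variables, auxiliary experiments, and all data that noisy mechanisms could have generated. No faithfulness or genericity is assumed.

Every prediction splits into a closed-form part and finitely many interaction terms, all computed from the data, and it is identified exactly when these terms vanish. For finite variables the same terms give the width of the sharp bounds up to a constant factor. Two graphical tests follow. The first decides whether an effect is identified always, sometimes, or never. The second decides which predictions of a linear Gaussian model hold in all nonparametric models that fit the same data, and which are artifacts of linearity.

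## 1 Introduction

Suppose that four observed variables obey the equations

$$X=f_1(U,e_1) \tag{1}$$
$$Z_1=f_2(X,U',e_2) \tag{2}$$
$$Z_2=f_3(U,U',e_3) \tag{3}$$
$$Y=f_4(Z_1,Z_2,e_4) \tag{4}$$

where the functions are unknown and the unobserved $U,U',e_1,\dots,e_4$ are independent. The diagram has arrows $X\to Z_1\to Y\leftarrow Z_2$ and confounding arcs $X\leftrightarrow Z_2\leftrightarrow Z_1$. We want $E(Y|\hat x)$, the mean of $Y$ when $X$ is held at $x$ by intervention.

The standard verdict is that this quantity is not identifiable. The effects of $X$ on $Z_1$ and on $Z_2$ can each be computed, but its effect on the pair cannot [Pearl 1997, Section 3]. Now suppose that we look at the data and find the regression to be additive, $E(Y|z_1,z_2)=m_1(z_1)+m_2(z_2)$. The joint effect is then not needed, and every choice of functions that fits the data gives

$$E(Y|\hat x)=E[m_1(Z_1)|x]+E[m_2(Z_2)]. \tag{5}$$

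No assumption has been added, and no extra conditional independence has been found. The standard verdict was about other distributions.

The calculus of [Pearl 1995, Pearl 1997] was proved complete by [Huang & Valtorta 2006] and [Shpitser & Pearl 2006], building on [Tian & Pearl 2002]. Completeness was extended to auxiliary experiments by [Lee et al. 2019] and [Kivva et al. 2022]. Each of these proofs designs a special distribution at which two theories disagree. The problem we address is the one that remains: given the diagram *and the data*, which predictions are determined?

A second example shows a different way in which this can happen. Take the instrumental diagram $Z\to X\to Y$, $X\leftrightarrow Y$, with binary variables, and let $Z$ and $U$ be fair coins. Put $X=0$ if $Z=U$, and toss a coin for $X$ otherwise. Put $Y=U$ if $X=0$, and toss a coin for $Y$ otherwise. The observed distribution is strictly positive. In every theory that fits it, the bounds of [Robins 1989, Manski 1990] give

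$$P(Y=y\,|\,set(X=0))\ \ge\ P(X=0,Y=y\,|\,Z=y)=\tfrac12,\qquad y=0,1,$$

so both probabilities equal $\frac12$. Here the data force some mechanism to act without noise. Pearl explains his positivity requirement as expressing that all mechanisms are stochastic. The example shows that positivity is weaker than that, and we shall work with the stochastic condition itself.

Our main result (Theorem 1) is that, for data which stochastic mechanisms could have produced, the device behind Eq. (5) is the only one there is. The calculus, together with the splitting of additive terms, is complete at each such distribution separately. The proof starts from an arbitrary stochastic theory and modifies it so that the data stay exactly the same while a chosen causal quantity moves.

Earlier work on this question gives sufficient conditions or numerical procedures. [Tikka et al. 2019] exploit context-specific independencies, and [Chen & Darwiche 2024] test identifiability under constraints by means of arithmetic circuits. For finite variables, sharp bounds can be sought by linear or polynomial programming [Balke & Pearl 1997, Zhang et al. 2022, Duarte et al. 2024]. The closest structural result is that of [Evans 2018], who finds the dimension of discrete latent-variable models by perturbing the uniform distribution. The usefulness of no-interaction conditions is also familiar [Robins & Greenland 1992]. To our knowledge, no structural condition was known to be both necessary and sufficient at a given distribution in general diagrams.

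The method also answers a question that [Pearl 1997] puts in the foreground: which conclusions of linear analysis owe their validity to linearity? The calculus draws this line too conservatively. If the data in Eqs. (1)–(4) are Gaussian, Eq. (5) shows that the path-analytic total effect is correct whatever the functions may be. Theorem 4 locates the line exactly, for every diagram.

## 2 Computing Causal Effects from Given Data

### 2.1 Definitions and Notation

#### 2.1.1 Diagrams and Theories

A diagram $G$ has a finite node set $V$, acyclic arrows, and confounding arcs. We fix a topological order of $V$. A nonempty set $S\subseteq V$ is *connected* if the arcs within $S$ connect it. The *components* of $S$ are its maximal connected subsets. A *sink* of $S$ is a node of $S$ with no child in $S$. We write $H(S)$ for the set of sinks of $S$, and $pa(S)$ for the set of parents of its nodes.

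Each variable takes values in a measurable space with a reference probability measure $\mu_v$, such as the uniform measure on a finite set or the standard normal measure on the line. Let $\mu$ be the product measure, and put $\langle f,g\rangle=\int fg\,d\mu$. The operator $I_B$ integrates out the variables in $B$. Equalities between functions of $x=(x_v)$ are understood $\mu$-almost everywhere.

We assume that each $\mu_v$ has an event of probability strictly between 0 and 1. Let $\chi_v(x_v)$ be the indicator of such an event minus its probability. Then $I_v\chi_v=0$, $|\chi_v|\le1$, and $1/\chi_v$ is bounded.

**Definition 1** (*theory*) *A theory $T$ of $G$ consists of unobserved variables $U=(U_v)_{v\in V}$ and conditional densities $p_v(x_v|x_{pa(v)},U_v)$ relative to $\mu_v$. For disjoint sets $S,S'$ not joined by an arc, $U_S$ and $U_{S'}$ are independent.* $\square$

The density $p_v$ describes the equation for $v$ after its private disturbance has been averaged out. For finite variables this covers all equations, including deterministic ones. Writing $\mathbb E$ for expectation over the unobserved variables, put

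$$Q[S]=\mathbb E\prod_{v\in S}p_v . \tag{6}$$

This is the joint density that results when each variable outside $S$ is set by an independent draw from its reference measure. In particular, $Q[V]$ is the observed density and $Q[\emptyset]=1$. Three identities are immediate:

- **(Q1)** $Q[S]$ depends only on the variables in $S\cup pa(S)$.
- **(Q2)** $I_vQ[S]=Q[S\setminus v]$ if $v$ is a sink of $S$.
- **(Q3)** $Q[S]=Q[C]\,Q[S\setminus C]$ if $C\subseteq S$ and no arc joins $C$ to $S\setminus C$.

These are the identities of [Tian & Pearl 2002], and they can be derived in the causal calculus [Huang & Valtorta 2006].

**Definition 2** (*stochastic theory*) *A theory is stochastic if every $p_v$ is positive and there are $\varepsilon>0$ and events $\Gamma_v$ such that*
$$\varepsilon\le\int_{\Gamma_v}p_v\,d\mu_v\le1-\varepsilon$$
*for all $v$ and all values of $x_{pa(v)}$ and $U_v$.* $\square$

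Any theory becomes stochastic when each $p_v$ is replaced by $(1-t)p_v+t$, however small $t>0$ is. Linear Gaussian theories are stochastic as they stand (Section 3.2).

#### 2.1.2 Data, Queries, and Identification

Fix a nonempty family $\mathcal A$ of subsets of $V$. The *data* of a theory are the densities $Q[A]$, $A\in\mathcal A$. An observational study has $\mathcal A=\{V\}$, and a smaller $A$ stands for an experiment on $V\setminus A$. A *rival* of $T$ is any theory of $G$ with the same data. Rivals need not be stochastic. Data are *regular* if at least one stochastic theory generates them.

A *strategy* for $S$ is a product $k=\prod_{v\in S}k_v(x_v|x_{<v})$ of conditional densities. Put $\|w\|_S=\sup_k\langle|w|,k\rangle$, the supremum being over all strategies for $S$. For finite variables this is always finite.

**Definition 3** (*query, identification*) *A query is a function of theories of the form*
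$$q=\sum_{S\subseteq V}\langle w_S,Q[S]\rangle, \tag{7}$$
*with given weights satisfying $\|w_S\|_S<\infty$. It is identified at $T$ if it has the same value in all rivals of $T$.* $\square$

For example, let $\varphi$ be bounded and let $\pi$ be a strategy for a set $X$. Then $\langle\varphi\pi,Q[V\setminus X]\rangle$ is the mean of $\varphi$ under the policy $\pi$. Thus queries include causal effects, conditional and stochastic policies, and contrasts among them. A continuous $X$ is set according to a density, so statements about $\hat x$ then refer to almost every $x$.

The following inequalities will keep our integrals finite. For $C\subseteq S$ and $v\notin S$,

$$\langle|w|,Q[S]\rangle\le\|w\|_S,\quad \|w\|_{C}\le\|w\|_S,\quad \|I_vw\|_S\le\|w\|_S,\quad \|wQ[C]\|_{S\setminus C}\le\|w\|_S. \tag{8}$$

The second holds because $k_v=1$ is allowed. The others hold because $Q[S]$, $I_vk$, and $Q[C]k'$ are mixtures of strategies for $S$, whenever $k$ is a strategy for $S$ and $k'$ is one for $S\setminus C$.

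#### 2.1.3 Accessible Sets

The material of this subsection is the standard theory of [Tian & Pearl 2002, Shpitser & Pearl 2006], arranged for later use.

**Definition 4** (*accessibility*) *An extension of a connected set $C$ is a connected set $F\supseteq C$ in which every node of $F\setminus C$ has a child in $F$. We write $C\preceq S$ if $C\subseteq S$ and the only extension of $C$ within $S$ is $C$ itself. The set $C$ is accessible if $C\preceq A$ for some $A\in\mathcal A$.* $\square$

A proper extension plays the role of a hedge. The union of two extensions of $C$ is again an extension. Also, $C\preceq S$ implies $C\preceq S'$ whenever $C\subseteq S'\subseteq S$.

**Lemma 1**

*(a) If the data are positive and $C$ is accessible, then $Q[C]$ is given by a formula in the data that is valid in all rivals.*

*(b) If $S'$ is obtained from $S$ by successively deleting components and sinks, then $C\preceq S$ for every component $C$ of $S'$.*

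*(c) If $C\preceq C'$ and $C'$ is accessible, then $C$ is accessible.*

*Proof.* (a) Let $C\preceq A$ with $A\in\mathcal A$, and start with $S=A$. While $S\ne C$, the set $S$ is not an extension of $C$. So either a node of $S\setminus C$ is a sink of $S$, and we remove it by (Q2), or $S$ is disconnected. In the second case we pass to the component $S'$ containing $C$, using
$$Q[S']=\prod_{v\in S'}Q[S_{\le v}]\big/Q[S_{<v}].$$
The densities on the right are obtained from $Q[S]$ by (Q2). By (Q3) each ratio equals $Q[S'_{\le v}]/Q[S'_{<v}]$, so the product telescopes. Both steps preserve positivity.

(b) Let $F\subseteq S$ be an extension of $C$, and suppose that $F$ lies in the current set. A deleted component misses $C$, so it misses the connected set $F$. A deleted sink lies outside $C$ and has no child in $F$, so it lies outside $F$. Hence $F\subseteq S'$, and so $F=C$.

(c) Let $C'\preceq A$, and let $F\subseteq A$ be an extension of $C$. Then $F\cup C'$ is an extension of $C'$ within $A$. Hence $F\subseteq C'$, and so $F=C$. $\square$

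The deletions in (a) never remove a node of an extension of $C$. They therefore decide accessibility in polynomial time.

### 2.2 A Complete Reduction

Given positive data and a query (7), visit the nonempty sets $S$ in order of decreasing size. Let $w$ be the weight that $S$ carries when it is visited. Remove that weight and apply one of two rules.

**Rule 1** *Absorbing a known factor.* If $S$ has an accessible component, take the first one, $C$, in some fixed order. Add $wQ[C]$ to the weight of $S\setminus C$, and put $R_S=0$.

**Rule 2** *Splitting off additive terms.* If $S$ has no accessible component, let $\bar w$ be $w$ with the variables outside $S\cup pa(S)$ integrated out. Put

$$R_S=\prod_{v\in H(S)}(1-I_v)\,\bar w. \tag{9}$$

For each nonempty $B\subseteq H(S)$, add $(-1)^{|B|+1}I_B\bar w$ to the weight of $S\setminus B$.

At the end, let $c$ be the integral of the weight of $\emptyset$. The number $c$ and the *residuals* $R_S$ are computed from the query and the data alone.

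The residual (9) is the highest interaction of $\bar w$ among the sinks of $S$, in the sense of the analysis of variance [Hoeffding 1948]. It vanishes exactly when $\bar w$ is a sum of integrable functions each of which omits a sink.

**Theorem 1** (*completeness at a given distribution*) *For any diagram, any regular data, and any query $q$, every theory that generates the data satisfies*

$$q=c+\sum_{S\neq\emptyset}\langle R_S,Q[S]\rangle. \tag{10}$$

*The query is identified if and only if all residuals vanish, and its value is then $c$. Otherwise its values over the stochastic theories that generate the data include an interval of positive length.*

*Proof of Eq. (10) and of sufficiency.* Rule 1 preserves the value of the query in every such theory, by (Q3) and Lemma 1(a). For Rule 2, (Q1) gives $\langle w,Q[S]\rangle=\langle\bar w,Q[S]\rangle$. Expanding Eq. (9) gives
$$\bar w=R_S+\sum_{\emptyset\ne B\subseteq H(S)}(-1)^{|B|+1}I_B\bar w,$$
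and (Q2) gives $\langle I_B\bar w,Q[S]\rangle=\langle I_B\bar w,Q[S\setminus B]\rangle$. By (8), each weight passed to a set has finite norm for that set. All these integrals therefore converge absolutely, and each $R_S$ is $\mu$-integrable. This proves Eq. (10), and sufficiency follows. $\square$

Necessity is proved in Section 2.4. Since the rules use only (Q1)–(Q3) and the linearity of the integral, the theorem shows that no causal principle beyond the calculus is needed at any regular distribution. For finite variables, the reduction takes a number of arithmetic operations polynomial in the size of the joint probability table.

### 2.3 Reducing a Query: An Example

Return to Eqs. (1)–(4), with observational data and all variables taking the values $\pm1$. Write
$$E(Y|z_1,z_2)=\alpha+\beta_1z_1+\beta_2z_2+\gamma z_1z_2 .$$
Let $\pi$ be the density of the point mass at $x$. The query $E(Y|\hat x)$ puts the weight $y\pi$ on $\{Z_1,Z_2,Y\}$.

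**Step 1.** The component $\{Y\}$ is accessible, so Rule 1 absorbs it.

**Step 2.** The set $\{Z_1,Z_2\}$ is inaccessible, because adding $X$ gives an extension. Rule 2 applies with $\bar w=\pi E(Y|z_1,z_2)$ and leaves the residual $\gamma\pi z_1z_2$.

**Step 3.** The remaining weights lie on $\emptyset$ and on the accessible sets $\{Z_1\}$ and $\{Z_2\}$. They yield
$$c=\alpha+\beta_1E(Z_1|x)+\beta_2E(Z_2).$$

Thus, among regular distributions, the effect is identified exactly when $\gamma=0$. No pattern of dependence or independence among $X$, $Z_1$, and $Z_2$ can substitute for this condition.

### 2.4 Constructing Rival Theories

The next lemma is the heart of the paper. It perturbs the mechanisms of $C$ in a way that is invisible in $Q[S]$ unless $C\preceq S$. The use of random signs on a spanning tree descends from the parity constructions of [Shpitser & Pearl 2006]; see also [Evans 2018]. The new ingredient is Eq. (12), which makes the cancellation exact at an arbitrary stochastic theory.

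**Lemma 2** (*invisible perturbation*) *Let $T$ be stochastic and $C$ connected. For $v\in C$, let $a_v(x_v,x_{pa(v)},U_v)$ satisfy $I_va_v=0$ and $|a_v|\le Kp_v$ identically. There is $\delta>0$, depending only on $G$, $\varepsilon$, and $K$, with the following property. For each $|s|\le\delta$ there is a theory $T'$, whose unobserved variables are $U$ and some additional independent signs, such that $p_v/2\le p'_v\le2p_v$ for all $v$ and*

$$\mathbb E\Big[\prod_{v\in S}p'_v\,\Big|\,U\Big]=\prod_{v\in S}p_v+s\,\mathbf 1\{C\preceq S\}\prod_{v\in C}a_v\prod_{v\in S\setminus C}p_v \tag{11}$$

*for all $S\subseteq V$. In particular, $T'$ is stochastic, and it is a rival of $T$ if $C$ is inaccessible.*

*Proof.* Let $\Gamma_v^0=\Gamma_v$, and let $\Gamma_v^1$ be its complement. For $i=0,1$ put
$$\theta_v^i=\int_{\Gamma_v^i}p_v\,d\mu_v,\qquad d_v^i=p_v\,\frac{\mathbf 1\{x_v\in\Gamma_v^i\}-\theta_v^i}{1-\theta_v^i}.$$
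Then $I_vd_v^i=0$, $|d_v^i|\le p_v/\varepsilon$, and

$$p_v=\sum_{i=0,1}\mathbf 1\{x_v\in\Gamma_v^i\}\,d_v^i . \tag{12}$$

The indicator in Eq. (12) involves only $x_v$, so a child of $v$ can evaluate it.

For each extension $F$ of $C$ and each $j\in F\setminus C$, choose a child $ch(j)\in F$. For each pair $\tau=(F,\sigma)$ with $\sigma\in\{0,1\}^{F\setminus C}$, and each $v\in F$, define
$$g_v^\tau=h_v\prod_{j\in F\setminus C:\ ch(j)=v}\mathbf 1\{x_j\in\Gamma_j^{\sigma_j}\},$$
where $h_v=a_v$ for $v\in C$ and $h_v=d_v^{\sigma_v}$ otherwise. Each $g_v^\tau$ is a function of $(x_v,x_{pa(v)},U_v)$. It satisfies $I_vg_v^\tau=0$ and $|g_v^\tau|\le\max(K,1/\varepsilon)\,p_v$. By Eq. (12),

$$\sum_\sigma\prod_{v\in F}g_v^{(F,\sigma)}=\prod_{v\in C}a_v\prod_{v\in F\setminus C}p_v. \tag{13}$$

For each $\tau=(F,\sigma)$, choose a spanning tree of arcs on $F$. Place a new independent fair sign on each arc of the tree, and append it to the unobserved variables of both endpoints. This respects Definition 1. Let $\xi_v^\tau$ be the product of the signs of $\tau$ at $v$, an empty product being 1. For $W\subseteq F$, the mean of $\prod_{v\in W}\xi_v^\tau$ is 1 if $W=\emptyset$ or $W=F$. It is 0 otherwise, since some tree arc then has exactly one endpoint in $W$.

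Define integers $n_F$, for the extensions $F$ of $C$, by the recursion $\sum_{F'\subseteq F}n_{F'}=\mathbf 1\{F=C\}$. If $C\subseteq S$, the extensions within $S$ have a largest member, namely their union. Consequently, for every $S$,
$$\sum_{F\subseteq S}n_F=\mathbf 1\{C\preceq S\}.$$

Choose real numbers $t_v^\tau$ of absolute value $|sn_F|^{1/|F|}$ with $\prod_{v\in F}t_v^\tau=sn_F$, and put

$$p'_v=p_v+\sum_{\tau=(F,\sigma):\ v\in F}t_v^\tau\,\xi_v^\tau\,g_v^\tau . \tag{14}$$

Each $p'_v$ integrates to 1. It lies between $p_v/2$ and $2p_v$ once $|s|$ is below a bound depending only on $G$, $\varepsilon$, and $K$.

Expand $\prod_{v\in S}p'_v$ and average over the signs. A term survives only if each $\tau=(F,\sigma)$ is selected by all nodes of $F$ or by none. All extensions contain $C$, so at most one $\tau$ is selected. By Eq. (13), the surviving terms sum to
$$\prod_{v\in S}p_v+s\sum_{F\subseteq S}n_F\prod_{v\in C}a_v\prod_{v\in S\setminus C}p_v,$$
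which is Eq. (11). $\square$

A *centered factor* at $v$ is a bounded function $a_v(x_v,x_{pa(v)})$ with $I_va_v=0$ identically.

**Lemma 3** *Let $b_j(x_j)$, $j\in S\cup pa(S)$, be bounded functions with $I_vb_v=0$ for $v\in H(S)$. Then $\prod_jb_j=\prod_{v\in S}a_v$ for some centered factors $a_v$.*

*Proof.* Each sink keeps its own $b_v$. Each other $j\in S$ keeps $\chi_j$ and passes $b_j/\chi_j$ to a child in $S$. Each $j\in pa(S)\setminus S$ passes $b_j$ to a child in $S$. Let $a_v$ be the product of what $v$ keeps and what it receives. $\square$

The following test supplies all the negative results of the paper.

**Lemma 4** (*test for nonidentification*) *Let $T$ be stochastic, and let $\ell=\sum_{S\in\mathcal S}\langle w_S,Q[S]\rangle$, with integrals that converge absolutely in $T$. Let $B$ be a nonempty set whose components are all inaccessible. Suppose that:*

1. *exactly one $S_0\in\mathcal S$ contains $B$;*
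2. *$C\preceq S_0$ for every component $C$ of $B$;*
3. *in $T$, the function $w_{S_0}Q[S_0\setminus B]$ is integrable and, for some centered factors,*

$$\Big\langle w_{S_0},\ Q[S_0\setminus B]\prod_{v\in B}a_v\Big\rangle\ne0. \tag{15}$$

*Then $\ell$ takes all values in an interval of positive length on stochastic rivals of $T$. These rivals can be chosen with each $Q'[S]$ bounded by a constant multiple of $Q[S]$.*

*Proof.* We first truncate the factors. Given $x_{pa(v)}$ and $U_v$, let $L=\{x_v:p_v\ge1/M\}$ and put
$$a_v^M=\mathbf 1_L\Big(a_v-\frac1{\mu_v(L)}\int_La_v\,d\mu_v\Big),$$
with $a_v^M=0$ if $\mu_v(L)=0$. Then $I_va_v^M=0$ and $|a_v^M|\le2\|a_v\|_\infty\min(1,Mp_v)$. Because $p_v>0$, we have $a_v^M\to a_v$ pointwise as $M\to\infty$.

Let $C_1,\dots,C_k$ be the components of $B$. Apply Lemma 2 to them in succession, each time to the theory just obtained, with factors $a_v^M$ and parameters $s_1,\dots,s_k$. All densities stay within a factor $2^k$ of the original ones, so one $\delta$ serves at every step. We obtain a stochastic rival $T_s$ for each $s\in[-\delta,\delta]^k$.

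The factors $a_v^M$ involve none of the new signs. We can therefore apply Eq. (11) repeatedly, from the last step to the first. It follows that $Q_s[S]$ is affine in each $s_i$, and that its coefficient of $s_1\cdots s_k$ is

$$\eta_S\ \mathbb E\Big[\prod_{v\in B}a_v^M\prod_{v\in S\setminus B}p_v\Big],\qquad \eta_S=\prod_{i=1}^k\mathbf 1\{C_i\preceq S\setminus(C_{i+1}\cup\dots\cup C_k)\}. \tag{16}$$

Here $\eta_S=0$ unless $B\subseteq S$, and $\eta_{S_0}=1$ by condition 2. By condition 1 and dominated convergence, the coefficient of $s_1\cdots s_k$ in $\ell(T_s)$ tends to the left side of (15) as $M\to\infty$. For large $M$, then, $\ell(T_s)$ is a nonconstant polynomial on a cube. $\square$

*Proof of necessity in Theorem 1.* Let $T$ be a stochastic theory generating the data. Among the sets with nonzero residual, choose $S$ maximal under inclusion. Rule 2 was applied to $S$, so all its components are inaccessible.

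The residual $R_S$ is a nonzero integrable function of $x_{S\cup pa(S)}$. It therefore has a nonzero integral over some measurable rectangle, that is, $\langle R_S,\prod_jb_j\rangle\ne0$ for some indicators $b_j$. For each sink $v$ we have $I_vR_S=0$, so subtracting the mean of $b_v$ leaves this integral unchanged. Lemma 3 now gives centered factors with $\langle R_S,\prod_{v\in S}a_v\rangle\ne0$.

Apply Lemma 4, with $B=S_0=S$, to the terms of Eq. (10) that have nonzero residuals. Condition 1 holds by maximality, condition 2 by Lemma 1(b), and condition 3 because $Q[\emptyset]=1$. $\square$

### 2.5 The Width of the Sharp Bounds

The residuals also measure how far a query is from being identified. Let $\Delta$ be the supremum of $q$ minus its infimum, taken over all theories that generate the data.

**Theorem 2** *Let the variables be finite, with uniform reference measures, and let the data be generated by a theory with all $p_v\ge\varepsilon>0$. Put $\rho=\sum_S\|R_S\|_\infty$. Then $|q-c|\le\rho$ in every rival, and*
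$$\rho/K\le\Delta\le2\rho,$$
*where $K$ depends only on $G$, the state spaces, and $\varepsilon$.*

*Proof.* The upper bounds follow from Eq. (10), since each $Q[S]$ is a probability density. Below, $K_1,K_2,\dots$ are constants with the stated dependence.

Fix $S$ with $R_S\ne0$, and let it have $k$ components. In the preceding proof, take the rectangle to be a point at which $|R_S|$ is largest. This gives centered factors, bounded by $K_1$, with $\|R_S\|_\infty\le K_2|\langle R_S,\prod_va_v\rangle|$.

Build the rivals $T_s$ as in Lemma 4, with $B=S$ and $M=1/\varepsilon$. Then $a_v^M=a_v$ and $\delta\ge1/K_3$. The coefficient of $s_1\cdots s_k$ in $q(T_s)$ is $\delta^{-k}$ times an alternating sum over $\{0,\delta\}^k$. Its absolute value is thus at most $K_4\Delta$. By Eq. (16), it equals
$$\Big\langle R_S,\prod_{v\in S}a_v\Big\rangle+\sum_{S'\supsetneq S}\eta_{S'}\Big\langle R_{S'},\,Q[S'\setminus S]\prod_{v\in S}a_v\Big\rangle .$$
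Hence $\|R_S\|_\infty\le K_5\big(\Delta+\sum_{S'\supsetneq S}\|R_{S'}\|_\infty\big)$. Downward induction on $S$ completes the proof. $\square$

## 3 Graphical Tests

Let $X$ and $Y$ be disjoint sets of nodes. Let $D$ consist of $Y$ and its ancestors in the diagram with $X$ removed. Call $N\subseteq D$ *ancestral* if it contains all parents of its nodes that lie in $D$. One passes from $V\setminus X$ to $D$, and from an ancestral set to any ancestral subset, by deleting sinks in reverse topological order.

The effect $P(y|\hat x)$ is therefore described by the queries $\langle\varphi(x_Y)\pi(x_X),Q[D]\rangle$, with $\varphi$ bounded and $\pi$ a density. We say that it is identified at $T$ if all these queries are.

### 3.1 Effects Identified Always, Sometimes, or Never

**Definition 5** (*core*) *Starting from $D$, repeatedly delete an accessible component of the current set, or a sink of the current set that is not in $Y$. A set at which no deletion is possible is a core.* $\square$

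**Theorem 3** *Let $B$ be a core.*

*(a) If every component of $D$ is accessible, $P(y|\hat x)$ is identified at every stochastic theory.*

*(b) If $B\ne\emptyset$, it is identified at no stochastic theory.*

*(c) In the remaining case, it is identified at some stochastic theories and not at others.*

*Proof.* Part (a) is the classical criterion, and follows from (Q3) and Lemma 1(a).

(b) The components of $B$ are inaccessible, and each satisfies $C\preceq D$ by Lemma 1(b). Since $H(B)\subseteq Y$, we may take $\varphi=\prod_{v\in H(B)}\chi_v$ and $\pi=1$. By Lemma 3, $\varphi=\prod_{v\in B}a_v$ for some centered factors. With $S_0=D$, the left side of (15) is $\langle\varphi^2,Q[D\setminus B]\rangle>0$, and Lemma 4 applies.

(c) First take the theory with all $p_v=1$. In each of its rivals, $Q[C]=1$ for every accessible $C$. Each deletion in Definition 5 then leaves $\langle\varphi\pi,Q[S]\rangle$ unchanged. Since the core is empty, the query equals $\int\varphi\pi\,d\mu$ in all rivals.

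Next, choose a child $ch(j)\in D$ for every $j\in D\setminus Y$. For $v\in D$ put
$$a_v=\chi_v\prod_{j:\ ch(j)=v}\chi_j,\qquad p_v=1+a_v/2,$$
and put $p_v=1$ elsewhere. This theory is stochastic. Take $\varphi=\prod_{v\in Y}\chi_v$ and $\pi=1$. In Lemma 4, use $S_0=D$ and an inaccessible component $C$ of $D$. The left side of (15) becomes
$$\sum_{C\subseteq S\subseteq D}2^{-|S\setminus C|}\int\varphi\prod_{v\in S}a_v\,d\mu .$$
In each integrand every $\chi_v$ has exponent 0, 1, or 2, so each integral is nonnegative. For $S=D$ all exponents are 2, and the integral is positive. Hence the effect is not identified at this theory. $\square$

The three cases can be told apart in polynomial time, and the theorem shows that emptiness of the core does not depend on the order of deletions. Eqs. (1)–(4) belong to case (c). The instrumental diagram belongs to case (b), with core $\{Y\}$. It follows that the second distribution of Section 1, though positive, is not regular.

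### 3.2 Artifacts of Linearity

Let every $\mu_v$ be standard normal, and let $Y$ be a single node. A *linear Gaussian theory* has equations
$$x_v=\sum_{j\in pa(v)}\lambda_{jv}x_j+e_v,\qquad e\sim N(0,\Omega),$$
where $\Omega$ is positive definite and $\Omega_{ij}=0$ for distinct nodes not joined by an arc. The parameters $(\Lambda,\Omega)$ range over a convex open subset of a Euclidean space.

Such a theory is stochastic. For small $t>0$, we can write $e$ as the sum of $U\sim N(0,\Omega-t\,\mathrm{Id})$ and independent private errors of variance $t$. Take $\Gamma_v=\bigcup_{n\in\mathbb Z}[2n,2n+1)$. Its conditional probability is a continuous periodic function of the conditional mean, with values in $(0,1)$, so it stays away from 0 and 1.

We ask which predictions of the linear theory are shared by all its rivals, linear or not.

**Definition 6** (*order of an effect*) *A nonempty ancestral set $N\subseteq D$ is blocked if each of its sinks lies in an inaccessible component of $N$. The order $\kappa$ is the least number of sinks of a blocked set, with $\kappa=\infty$ if there is none.* $\square$

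**Theorem 4**

*(a) At every linear Gaussian theory, the moments $E(Y^k|\hat x)$ with $k<\kappa$ are finite and the same in all rivals.*

*(b) If $\kappa<\infty$, then for Lebesgue-almost every $(\Lambda,\Omega)$ the moment $E(Y^\kappa|\hat x)$ differs among rivals.*

*Proof.* Let $\pi(x_X)$ be a bounded density. For a monomial $m$ in $x_{D\cup X}$, let $N(m)$ be the least ancestral set containing the variables of $D$ that occur in $m$. Every sink of $N(m)$ occurs in $m$. By (Q2), the moment of $m$ under the policy $\pi$ is $\langle m\pi,Q[N(m)]\rangle$. If $N(m)=\emptyset$, this is the same in all theories.

*Eliminating a variable.* Suppose that $N=N(m)$ is nonempty and not blocked. By a fixed rule depending only on $N$, choose a sink $W$ that lies in an accessible component $C$ of $N$. Then
$$Q[N]=r\,Q[N\setminus W],\qquad r=Q[C]\big/I_WQ[C].$$
The conditional density $r$ is the same in all rivals, so we may compute it in the linear theory. It is that of a normal law for $x_W$, with constant variance and with mean linear in $x_{(N\setminus W)\cup X}$. Its coefficients are analytic in $(\Lambda,\Omega)$. Integrating out $x_W$ replaces $m$ by a linear combination of monomials $m'$ with $\deg m'\le\deg m$ and $N(m')\subseteq N\setminus W$. Likewise, $I_W(|m|r)$ is bounded by a linear combination of such $|m'|$.

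*Part (a).* If $\deg m<\kappa$, then $N(m)$ has fewer than $\kappa$ sinks and is not blocked. Induction on $|N(m)|$ shows that the moment of $m$ converges absolutely and is the same in all rivals. Since $\pi$ is arbitrary, (a) follows.

*Part (b).* Put $\pi=1$. Start from $x_Y^\kappa$ and eliminate variables for as long as possible. If $N(m)$ is blocked and $\deg m\le\kappa$, then $m$ is exactly the product of the $\kappa$ sinks of $N(m)$. So, in every rival whose moments are finite,

$$\langle x_Y^\kappa,Q[D]\rangle=\gamma_0+\sum_N\gamma_N\Big\langle\prod_{v\in H(N)}x_v,\ Q[N]\Big\rangle. \tag{17}$$

The sum is over blocked sets with $\kappa$ sinks. The coefficients are common to all rivals and are analytic in $(\Lambda,\Omega)$.

We claim that some $\gamma_N$ is not identically zero. Take $\Omega=\mathrm{Id}$ and all $\lambda_{jv}=1$. Elimination then replaces $x_W^d$ by $(\sum_{j\in pa(W)}x_j)^d$ plus lower terms with nonnegative coefficients, so nothing cancels. Fix a blocked set $N_0$ with sinks $h_1,\dots,h_\kappa$, and a directed path in $D$ from each $h_i$ to $Y$.

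Consider a monomial $m=x_{z_1}\cdots x_{z_\kappa}$ with $z_i$ on the $i$th path; the initial monomial has this form. Then $N_0\subseteq N(m)$. The component of $h_i$ in $N(m)$ is inaccessible, for otherwise Lemma 1(b),(c) would make its component in $N_0$ accessible. So, if $N(m)$ is not blocked, the eliminated node $W$ is none of the $h_i$. Moving every $z_i$ equal to $W$ one step back along its path gives a monomial of the same form, which appears with positive coefficient. The sets $N(m)$ decrease strictly and always contain $N_0$, so we reach a blocked set. This proves the claim.

Discard from Eq. (17) the terms with $\gamma_N\equiv0$, and choose $N$ maximal among those remaining. Let $B$ be the union of the components of $N$ that contain sinks of $N$. They are inaccessible. Any ancestral set containing $B$ contains $N$, so conditions 1 and 2 of Lemma 4 hold with $S_0=N$.

For condition 3, choose a child $ch(j)\in N$ of every $j\in N\setminus H(N)$. This makes $N$ a forest rooted at its sinks. For $v\in B$ define the centered factor
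$$a_v=b_v(x_v)\prod_{j:\ ch(j)=v}\cos x_j,$$
where $b_v(x)=\sin x$ for $v\in H(N)$ and $b_v(x)=\cos x-e^{-1/2}$ otherwise. Put
$$J(\Lambda,\Omega)=\Big\langle\prod_{v\in H(N)}x_v,\ Q[N\setminus B]\prod_{v\in B}a_v\Big\rangle .$$
This is the mean of a monomial times a trigonometric polynomial, under a centered Gaussian law whose covariance is polynomial in the parameters. Hence $J$ is analytic.

Evaluate $J$ at $\Omega=\mathrm{Id}$, with coefficient 1 on the forest arrows and 0 on all others. Under $Q[N\setminus B]$ the variables in $B$ are independent standard normals. Every other variable of $N$ is the sum of its forest parents and an independent standard normal error.

For $v\in N\setminus H(N)$, let $\nu_v$ be the signed law of $x_v$ obtained by weighting with the factors $a_j$ of all nodes of $B$ in the subtree rooted at $v$. We show by induction that $\nu_v$ is symmetric and that $t_v=\int\cos x\,d\nu_v>0$. The products below are over the forest parents of $v$.

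- If $v\in B$, then $\nu_v=(\prod_jt_j)\,b_v\mu_v$. So $t_v=\operatorname{Var}_{\mu_v}(\cos x)\prod_jt_j$.
- If $v\notin B$, then $\nu_v$ is the convolution of $\mu_v$ with the $\nu_j$. So $t_v=e^{-1/2}\prod_jt_j$.

Finally, $J$ is a product over the sinks, each of which contributes $\int x\sin x\,d\mu_v\,\prod_jt_j=e^{-1/2}\prod_jt_j$. Thus $J>0$ at this point.

The analytic function $\gamma_NJ$ is therefore nonzero almost everywhere. Wherever it is nonzero, Lemma 4 gives rivals on which the right side of Eq. (17) varies. Their densities are bounded by multiples of Gaussian ones, so their moments are finite and Eq. (17) applies to them. $\square$

**Corollary 1** (*total effects*) *Suppose that, for every $W\in D$, the component of $W$ in the least ancestral set containing $W$ is accessible. Then, at every linear Gaussian theory, the path-analytic value of $E(Y|\hat x)$ holds in all nonparametric rivals. If the condition fails, then at almost every linear Gaussian theory some rival contradicts that value.*

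*Proof.* The condition says that no ancestral set with one sink is blocked, that is, $\kappa\ge2$. $\square$

Some consequences deserve mention. The examples refer to observational data.

1. We have $\kappa=\infty$ exactly when every component of $D$ is accessible, which is when the calculus identifies $P(y|\hat x)$. One direction is Lemma 1(b),(c). For the other, the least ancestral set containing an inaccessible component of $D$ is blocked.

2. Eqs. (1)–(4) have $\kappa=2$. Gaussian data determine the mean response to $X$, but almost never its variance.

3. Every order $k\ge2$ occurs. Take $X\to Z_1$, the arrows $Z_i\to Y$ for $i\le k$, and the arcs $X\leftrightarrow Z_2\leftrightarrow\cdots\leftrightarrow Z_k\leftrightarrow Z_1$. The only blocked set is $\{Z_1,\dots,Z_k\}$.

4. The instrumental diagram has $\kappa=1$. So does the chain $X\to Z_1\to Z_2\to Y$ with arcs $X\leftrightarrow Y$ and $Z_1\leftrightarrow Y$. In that chain each path coefficient is an ordinary regression coefficient, and the effect along each single arrow is identified by the calculus. Yet the rule that multiplies the three coefficients is an artifact of linearity, even when the data are exactly Gaussian.

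## 4 Extensions and Limitations

Conditional effects are covered by Theorem 1. The probability of one event given another, under an intervention, is a ratio $q_1/q_2$ of queries. Suppose that it has the value $t$ in a stochastic theory. It has that value in every rival in which it is defined exactly when $q_1-tq_2$ is identified, and the reduction decides this.

Theorems 1–3 do not depend on how confounding arcs are interpreted. One may require, for instance, that the $U_v$ be built from independent latent roots, one for each arc. Our rivals add only independent signs on existing arcs, so they remain in that class. For continuous variables we have assumed that rivals have conditional densities. Admitting singular mechanisms as well leaves the negative results intact, but the positive ones would then need additional regularity conditions.

The main limitation is the restriction to regular data. The instrumental example shows that it cannot be weakened to positivity. Regular data are dense in every model. When the variables are finite, the data are observational, and each component $C$ of $V$ is a clique of arcs, regularity can fail only on the boundary. Indeed, $Q[C]$ then ranges over a polytope, and the values arising from stochastic theories include a dense convex subset, hence the relative interior. For general diagrams we have not characterized regular data in observable terms, nor described identification at irregular data, where inequality constraints come into play.

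We have also assumed that the diagram is recursive, and that each experiment covers all levels of the controlled variables and records all the others. For more general kinds of input, the calculus can be incomplete even in the classical sense [Kivva et al. 2026].

Finally, a finite sample cannot show that a residual is exactly zero. For finite variables, Theorem 2 shows that this is not needed: small residuals give narrow bounds, and at a fixed level of noise nothing else does. We have made no attempt to optimize its constant, which deteriorates as the diagram grows and as the noise vanishes.
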